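# Free fermions and the Airy processes hidden at density cusps

Claude

*Autonomous unpublished manuscript*

**Abstract.** When free fermions in a one-dimensional trap fill blocks of consecutive energy levels, their limiting density has square-root cusps inside its support. We ask whether such a cusp has a position in a single sample. We assume that the potential is asymptotically linear near the cusp and that the Fermi momenta there are well separated. This covers the block projection processes of Cunden, Majumdar and O'Connell. Let $m$ be the number of Fermi energies above the one producing the cusp. We prove that smooth linear statistics on the Airy scale converge, up to a sign and a deterministic background, to those of an Airy point process plus $\sqrt m$ times an independent Gaussian noise. For $m=1$ this sum determines the Airy points, and an explicit statistic of the particle positions locates the cusp, with the Tracy–Widom distribution as its limit law. For $m\ge2$ the sum does not determine them: given the limit field, each Airy point has a conditional law of Hausdorff dimension $1-1/m$.

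## 1 Introduction

A point process on the line is determinantal with kernel $K$ if its correlation functions are the determinants $\det K(x_i,x_j)$. The positions of free fermions occupying given energy levels form such a process, with $K$ the projection onto those levels. For the oscillator $-\partial_y^2+y^2/4$ in its ground state, they are the eigenvalues of the Gaussian unitary ensemble (GUE). Near the edge of the semicircle they converge to the *Airy point process* $\lambda_1>\lambda_2>\cdots$, whose kernel is

$$K_{\rm Ai}(x,x')=\int_0^\infty \operatorname{Ai}(x+s)\operatorname{Ai}(x'+s)\,ds .$$

The law of $\lambda_1$ is the Tracy–Widom distribution [2].

Cunden, Majumdar and O'Connell [1] studied excited states whose occupied levels form blocks. For the single block $[a^2M\,..\,(a+1)^2M)$ and large $M$, the density is asymptotic to

$$\frac1{2\pi}\Big(\sqrt{(4(a+1)^2M-y^2)_+}-\sqrt{(4a^2M-y^2)_+}\Big).\tag{1}$$

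Besides its two edges, this function has cusps at $\pm2a\sqrt M$. Several blocks give more cusps. In a further limit they give the $\alpha$-determinantal processes with $\alpha=-1/m$, which here are unions of $m$ independent sine processes. At the cusp of (1), on the scale of the interparticle distance, the limit found in [1] is the ordinary sine process.

An edge has a position in every sample, namely that of the last particle. A cusp has particles on both sides, and its spacing law does not mark it. The question of this paper is: *does a cusp have a position in a single sample, and if so, what is its law?*

The answer is found on the scale $M^{-1/6}$, where a window around the cusp holds of order $M^{1/3}$ particles. It depends on the *depth* $m$ of the cusp, the number of block endpoints above the one that produces it. The cusp of (1) has depth one.

Our first result is that the smooth density fluctuations on this scale are not Gaussian. After removal of a background they converge to

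$$(-1)^m\big(A+\sqrt m\,G\big),$$

where $A$ is the Airy point process and $G$ is an independent copy of the Gaussian noise describing the sine process at large scales. In particular, the cusp of (1) carries an Airy process of *holes*.

Our second result is that $A$ can be recovered from $A+\sqrt m\,G$ if and only if $m=1$. The outermost cusp therefore has a position, which can be read from the peaks of the characteristic polynomial of the particles, and its limit law is Tracy–Widom. At a deeper cusp, the limit field confines the position only to a set of dimension $1-1/m$.

The results hold for every continuous confining potential that is asymptotically linear at the cusp, under a separation condition on the Fermi momenta. They are collected in the Theorem of Section 5.

Section 2 reviews earlier work and states the assumptions. Section 3 treats cusps of depth one, and Section 4 treats deeper cusps. Section 5 contains the Theorem and some remarks.

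**Notation.** We write $[a\,..\,b)=\{\lfloor a\rfloor,\dots,\lfloor b\rfloor-1\}$. Test functions $f$ are real, smooth and compactly supported, and $\hat f(\xi)=\int f(x)e^{-i\xi x}dx$. We put $A(f)=\sum_if(\lambda_i)$. The noise $G$ is the centred Gaussian process, linear in $f$ and independent of $A$, with variance

$$\sigma^2(f)=\frac1{4\pi^2}\int_{\mathbb R}|\xi|\,|\hat f(\xi)|^2\,d\xi .$$

The trace and Hilbert–Schmidt norms are $\|\cdot\|_1$ and $\|\cdot\|_2$. Constants $C$ may change from line to line and never depend on the asymptotic parameter $n$.

## 2 Free fermions in block states and their cusps

Ground states of trapped fermions are well understood; see the review [3]. For smooth potentials, Deleporte and Lambert proved universality of the sine and Airy limits, a mesoscopic central limit theorem in dimension at least two [4], and a macroscopic one in dimension one [5]. For the GUE, $G$ is the known mesoscopic limit in the bulk [6].

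Less is known about cusps. The closest work to our limit theorem is that of Bettelheim and Glazman [7]. By a gradient expansion, they found that the *mean* density near a kink of an overturned Fermi sea has the correction $\pm K_{\rm Ai}(x,x)$. The idea that different Fermi points fluctuate independently is familiar from bosonisation, where each carries a Gaussian field; see for instance [8]. We know of no earlier determination of the limit law at a cusp, or of a position for it.

The threshold between $m=1$ and $m\ge2$ turns out to be the critical point of Kahane's Gaussian multiplicative chaos [9]. The relation between chaos and random shifts of a Gaussian field is developed in [10]. Our arguments in Sections 3.6, 4.2 and 4.3 adapt the thick-point and rooted-measure methods of that theory [11], and we give them in full. The same criticality appears in the work of Najnudel, Paquette and Simm on random unitary matrices [12], to which we return in Section 5.

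We now fix the setting. For each $n$, let $V_n$ be a continuous function tending to $+\infty$ at $\pm\infty$. The operator $H=-\partial_x^2+V_n$ has eigenvalues $E_l$ and real orthonormal eigenfunctions $\psi_l$. We usually omit the index $n$. Put

$$P_\mu=\mathbf 1(H<\mu),\qquad Q_\mu=1-P_\mu,\qquad \varrho_\mu(x)=\sum_{E_l<\mu}\psi_l(x)^2 .$$

Let $K$ be the projection onto a finite set of occupied levels, and let $x_1,\dots,x_N$ be the particle positions. Then

$$\mathcal L_K(f):=\log \mathbb E\,e^{\sum_i f(x_i)}=\log\det\big(1+K(e^f-1)K\big).$$

Equivalently, $e^{\mathcal L_K(f)}$ is the determinant of $Ke^fK$ on the range of $K$.

Fix an integer $m\ge1$. We say that the states have a **cusp of depth $m$** at the origin if there are $n$-dependent energies $\mu_0>\dots>\mu_m=0>\mu_{m+1}$ such that:

- **(C1)** $V_n(x)\to x$ locally uniformly.
- **(C2)** A level $E_l\ge\mu_{m+1}$ is occupied exactly when it lies in $[\mu_{j+1},\mu_j)$ for an even $j\le m$. The occupation below $\mu_{m+1}$ is arbitrary.
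- **(C3)** $\sqrt{\mu_j}-\sqrt{\mu_{j+1}}\to\infty$ for $0\le j<m$, and $\mu_{m+1}\to-\infty$.

The object of study is the field

$$\Phi_n(f)=(-1)^m\Big(\sum_{i=1}^Nf(x_i)-\sum_{j=0}^{m-1}(-1)^j\int f\varrho_{\mu_j}\Big).\tag{2}$$

**The harmonic oscillator.** Let the occupied levels be $[k_1\,..\,k_0)\cup[k_3\,..\,k_2)\cup\cdots$ with $k_0>k_1>\cdots$, and suppose that $k=k_m\to\infty$. The substitution $y=2\sqrt k+k^{-1/6}x$ gives

$$k^{-1/3}\Big(-\partial_y^2+\frac{y^2}4-k\Big)=-\partial_x^2+x+\frac{x^2}{4k^{2/3}} .$$

So (C1) and (C2) hold with $\mu_j=(k_j-k)/k^{1/3}$, where we take $k_{m+1}=0$ if $k_m$ is the last endpoint. The states of [1] have $k_j=\lfloor c_j^2M\rfloor$ with fixed $c_0>c_1>\cdots$, once adjacent blocks are merged. For these, (C3) holds as $M\to\infty$ whenever $c_m>0$. For a single block $[k\,..\,k+N)$, (C3) says that $N/k^{1/3}\to\infty$.

**Other traps.** Consider $-\hbar^2\partial_y^2+V$, with $V$ continuous and confining, and fill finitely many fixed, separated energy intervals. Suppose that $V(y_0)$ is an endpoint other than the highest, and that $V'(y_0)$ exists and is positive. The substitution $y=y_0+(\hbar^2/V'(y_0))^{1/3}x$ gives (C1)–(C3) as $\hbar\to0$.

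## 3 Cusps of depth one

A block is the difference of two Fermi seas. We show that, for smooth statistics, it behaves as the difference of two *independent* Fermi seas. We then analyse each sea separately. Sections 3.1, 3.2 and 3.4 use (C1) only through the fact that $V_n$ is bounded on compact sets, uniformly in $n$.

### 3.1 Subtracting one Fermi sea from another

Let $\nu<\mu$, and let $R\le P_\nu$ be an orthogonal projection. We claim that

$$0\le \mathcal L_{P_\mu}(f)+\mathcal L_R(-f)-\mathcal L_{P_\mu-R}(f)\le\frac{e^{4\|f\|_\infty}}{\mu-\nu}\int f'^2\varrho_\nu .\tag{3}$$

The proof combines the Thomas–Reiche–Kuhn sum rule with Jacobi's identity for complementary minors. The latter is used in a similar way for Toeplitz determinants in [13].

Write $P=P_\mu$, $Q=Q_\mu$, $h=e^{-f}$ and $b=\|f\|_\infty$. Let $\Gamma=Pe^fP$, acting on the range of $P$. Jacobi's identity gives

$$\mathcal L_{P-R}(f)=\mathcal L_P(f)+\log\det(R\Gamma^{-1}R),$$

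where the last determinant is taken on the range of $R$. By the Schur complement formula,

$$\Gamma^{-1}=PhP-PhQ\,(QhQ)^{-1}QhP .$$

Hence $RhR=R\Gamma^{-1}R+D$, where $D\ge0$ and $\operatorname{tr}D\le e^b\|QhR\|_2^2$. The middle expression in (3) equals $\log\det(RhR)-\log\det(R\Gamma^{-1}R)$. Since $\Gamma^{-1}\ge e^{-b}$, it lies between $0$ and $e^{2b}\|QhR\|_2^2$.

To bound this norm, put $h_{jl}=\langle\psi_j,h\psi_l\rangle$. Integration by parts gives

$$\sum_l(E_l-E_j)h_{jl}^2=\langle h\psi_j,(H-E_j)h\psi_j\rangle=\int h'^2\psi_j^2 .\tag{4}$$

Sum over $E_j<\nu$. The terms with $E_l<\nu$ cancel by antisymmetry, and the others are nonnegative. Keeping only those with $E_l\ge\mu$, we get

$$(\mu-\nu)\|QhP_\nu\|_2^2\le\int h'^2\varrho_\nu\le e^{2b}\int f'^2\varrho_\nu .$$

As $\|QhR\|_2\le\|QhP_\nu\|_2$, this proves (3).

### 3.2 Bounds on the density

Let $I$ be a compact interval. For $\Lambda\ge1$ and $x\in I$ we have

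$$\sum_{|E_l|\le\Lambda}\psi_l(x)^2\le C\Lambda^{1/2},\qquad \sum_{|E_l|\le\Lambda}\psi_l'(x)^2\le C\Lambda^{3/2}.\tag{5}$$

Indeed, the two sums are the maxima of $u(x)^2$ and $u'(x)^2$ over real unit vectors $u$ in the span of these eigenfunctions. For such $u$, the function $u''=V_nu-Hu$ has $L^2$ norm at most $C\Lambda$ on $[x,x+1]$. Now apply, with $\delta=\Lambda^{-1/2}$, the Sobolev inequality

$$u(x)^2+\delta^2u'(x)^2\le C\int_x^{x+\delta}\big(\delta^{-1}u^2+\delta^3u''^2\big).$$

Next let $\chi$ be a test function equal to $1$ on $I$. The second equality in (4), with $\chi$ in place of $h$, gives

$$\int(V_n-E_l)\chi^2\psi_l^2\le\int\chi'^2\psi_l^2 .$$

If $\Lambda$ exceeds a fixed constant and $E_l<-\Lambda$, then $V_n-E_l\ge\Lambda/2$ on the support of $\chi$. By (5) on a larger interval, the levels in $[-2\Lambda,-\Lambda)$ put mass at most $C\Lambda^{-1/2}$ on $I$. Summing over dyadic ranges, and using (5) once more, we obtain

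$$\int_I\varrho_{-\Lambda}\le C\Lambda^{-1/2}\quad(\Lambda\text{ large}),\qquad \int_I\varrho_\mu\le C(1+\sqrt\mu)\quad(\mu\ge0).\tag{6}$$

### 3.3 The inner sea and the Airy process

Let $R$ be a projection with $P_0-P_\nu\le R\le P_0$, where $\nu\to-\infty$. We claim that

$$\mathcal L_R(f)\to\log\mathbb E\,e^{A(f)} .\tag{7}$$

The space $C_c^\infty(\mathbb R)$ is a common core for $H$ and $-\partial_x^2+x$. The latter operator has no eigenvalues, and is diagonalised by the functions $\operatorname{Ai}(x+s)$, of energy $-s$. By (C1) and [14, Theorems VIII.24 and VIII.25], $H$ converges to it in the strong resolvent sense, and spectral projections of bounded intervals converge strongly. Thus, for fixed $\Lambda$, $P_0-P_{-\Lambda}$ converges strongly to the operator with kernel

$$\int_0^\Lambda\operatorname{Ai}(x+s)\operatorname{Ai}(x'+s)\,ds .$$

Let $I$ contain the support of $f$. By (5), the kernels of $P_0-P_{-\Lambda}$ are bounded and equicontinuous on $I\times I$, so they converge uniformly there. The corresponding Fredholm determinants converge by Hadamard's inequality.

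For large $n$ we have $0\le R-(P_0-P_{-\Lambda})\le P_{-\Lambda}$. By (6), the compression of this difference to $L^2(I)$ has trace norm at most $C\Lambda^{-1/2}$, and that of $R$ has bounded trace norm. The trace norm of the omitted part of $K_{\rm Ai}$ on $I$ also tends to zero as $\Lambda\to\infty$. Now (7) follows from

$$|\det(1+S)-\det(1+S')|\le\|S-S'\|_1\,e^{1+\|S\|_1+\|S'\|_1}.$$

### 3.4 The outer sea and the Gaussian noise

Let $\mu=p^2\to\infty$, at any rate. We claim that

$$\mathcal L_{P_\mu}(f)-\int f\varrho_\mu\to\tfrac12\sigma^2(f).\tag{8}$$

Put $P=P_\mu$, $H^\circ=-\partial_x^2$ and $P^\circ=\mathbf 1(H^\circ<\mu)$. The kernel of $P^\circ$ is $\sin p(x-x')/\pi(x-x')$. For this kernel, (8) is the Kac–Akhiezer formula [15]: for every test function $f$,

$$\log\det\big(1+P^\circ(e^f-1)P^\circ\big)=\frac p\pi\int f+\tfrac12\sigma^2(f)+o(1),\qquad p\to\infty .\tag{9}$$

We transfer it to $P$ by proving that, for every compact interval $I$,

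$$\|(P-P^\circ)\mathbf 1_I\|_2\to0 .\tag{10}$$

**Resolvents.** Let $p\ge1$, $s>0$ and $z=\mu\pm ips$. Put $\kappa=\sqrt{-z}$, with $\operatorname{Re}\kappa>0$. Then $(H^\circ-z)^{-1}$ is convolution with $w(x)=e^{-\kappa|x|}/2\kappa$. We have $p\le|\kappa|\le p(1+\sqrt s)$ and $ps\le2|\kappa|\operatorname{Re}\kappa$. With $\beta(s)=s/(1+\sqrt s)$, it follows that

$$2\operatorname{Re}\kappa\ge\frac{ps}{|\kappa|}\ge\beta(s),\qquad \int|w|^2=\frac1{4|\kappa|^2\operatorname{Re}\kappa}\le\frac1{p^2s}.\tag{11}$$

Choose a smooth cutoff $\chi$ equal to $1$ on $[-L,L]$ and supported in $[-L-1,L+1]$, with $\chi,\chi',\chi''$ bounded independently of $L$. Let $W$ be convolution with $\chi w$. It maps $L^2(I)$ to compactly supported functions in the domain of $H$. Moreover $(H-z)W\mathbf 1_I=\mathbf 1_I+S\mathbf 1_I$, where

$$S(x,x')=V_n(x)(\chi w)(x-x')-(2\chi'w'+\chi''w)(x-x').$$

Therefore $(H-z)^{-1}\mathbf 1_I=W\mathbf 1_I-(H-z)^{-1}S\mathbf 1_I$.

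The resolvent has norm at most $1/ps$. Also $|w'|=|\kappa||w|$, and restricting $w$ to $|x|>L$ multiplies its $L^2$ norm by $e^{-L\operatorname{Re}\kappa}$. Using (11), we obtain

$$p\,\big\|\big((H-z)^{-1}-(H^\circ-z)^{-1}\big)\mathbf 1_I\big\|_2\le\Delta(s):=\frac{C_L}{p\,s^{3/2}}+\frac C{\sqrt s}\Big(1+\frac1{\beta(s)}\Big)e^{-L\beta(s)/2},\tag{12}$$

where $C$ does not depend on $L$.

**Projections.** For $\eta>0$ and real $E$, write

$$\mathbf 1(E<\mu)=\frac12-\frac1{2\pi}\int_\eta^\infty\Big(\frac1{E-\mu-iy}+\frac1{E-\mu+iy}\Big)dy+r(E).$$

The truncated integrals are bounded uniformly in $E$, and

$$|r(E)|=\frac1\pi\arctan\frac\eta{|E-\mu|}\le\frac\eta{|E-\mu-i\eta|}.$$

Apply this to $H$ and $H^\circ$ with $\eta=\varepsilon p$. From (11) and (12),

$$\|(P-P^\circ)\mathbf 1_I\|_2\le\int_\varepsilon^\infty\Delta(s)\,ds+\varepsilon\Delta(\varepsilon)+2\sqrt{\varepsilon|I|}.$$

Letting $n\to\infty$, then $L\to\infty$, then $\varepsilon\to0$ proves (10).

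**Determinants.** Put $g_t=e^{tf}-1$ and $Q=1-P$. Differentiating $\mathcal L_P(tf)$, and inserting $P+Q$ between $e^{tf}$ and $f$, gives

$$\mathcal L_P(f)-\operatorname{tr}(PfP)=\int_0^1\operatorname{tr}\big[(1+Pg_tP)^{-1}(Qg_tP)^*(QfP)\big]\,dt .\tag{13}$$

The same identity holds for $P^\circ$ and $Q^\circ=1-P^\circ$. The inverses in it have norm at most $e^{\|f\|_\infty}$. For a test function $g$ supported in $I$,

$$\|Q^\circ gP^\circ\|_2^2=\frac1{4\pi^2}\int\min(|\xi|,2p)\,|\hat g(\xi)|^2d\xi\le\sigma^2(g).$$

Both $\|PgP-P^\circ gP^\circ\|_2$ and $\|QgP-Q^\circ gP^\circ\|_2$ are at most $2\|g\|_\infty\|(P-P^\circ)\mathbf 1_I\|_2$. So the two versions of (13) differ by $o(1)$, and (9) gives (8).

### 3.5 The scaling limit

At a cusp of depth one, $K=P_{\mu_0}-R$ with $R$ as in Section 3.3. By (6), the error in (3), with $\mu=\mu_0$ and $\nu=0$, is $O(1/\mu_0)$. Applying (3) to $-f$, and then (7) and (8), we find

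$$\mathbb E\,e^{\Phi_n(f)}\to e^{\sigma^2(f)/2}\,\mathbb E\,e^{A(f)} .$$

This holds for every test function, and $\Phi_n$ is linear. Hence $\Phi_n$ converges to $\Phi=A+G$ in finite-dimensional distributions.

### 3.6 Locating the holes

**Logarithmic test functions.** Fix an even test function $\phi$, supported in $[-1,1]$, with $0\le\phi\le1$ and $\phi(0)=1$. Put

$$v_t(x)=\int_0^t\phi(e^sx)\,ds .$$

Then

$$0\le v_t(x)\le\log_+\frac1{|x|},\qquad v_t(x)\ge t-C\quad\text{for }|x|\le e^{-t}.\tag{14}$$

Let $F(\xi)=\int_0^\xi\hat\phi$. For $\xi>0$ we have $F(\xi)=O(\xi)$ and $F(\xi)=\pi+O(1/\xi)$. With $\theta(\xi)=\min(\xi,1/\xi)$, this gives

$$\xi\hat v_t(\xi)=F(\xi)-F(e^{-t}\xi)=\pi\mathbf 1_{[1,e^t]}(\xi)+O\big(\theta(\xi)+\theta(e^{-t}\xi)\big).$$

Substitution in the definition of $\sigma^2$ yields

$$\operatorname{Cov}\big(G(v_s),G(v_t)\big)=\tfrac12\min(s,t)+O(1),\qquad \sup_{|\delta|\le e^{-t}}\sigma^2\big(v_t(\cdot-\delta)-v_t\big)=O(1).$$

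For an integer $t\ge1$, let $[x]_t=e^{-t}\lfloor e^tx\rfloor$ and define

$$Y_t(x)=\Phi\big(v_t(\cdot-[x]_t)\big),\qquad Z_t(x)=G\big(v_t(\cdot-[x]_t)\big).$$

Both are constant on cells of length $e^{-t}$. Since $G$ is translation invariant, the estimates above give, uniformly in $x$ and for $s\le t$ and $u>0$,

$$\mathbb P\big(Z_t(x)>u\big)\le e^{-u^2/(t+C)},\qquad \operatorname{Cov}\big(Z_s(x),Z_t(x)\big)=\frac s2+O(\sqrt t).\tag{15}$$

Say that $x$ is **flagged at generation $t$** if

$$Y_t(x)>t+t^{1/4}.\tag{16}$$

A hole contributes about $t$ to $Y_t$, and the noise alone can reach the same leading order. The two are told apart by the fluctuations of order $\sqrt t$ at the hole.

**Points away from the holes.** By (15) and a union bound over cells,

$$\mathbb P\Big(\max_{|x|\le t}Z_t(x)>t+\tfrac12t^{1/4}\Big)\le Cte^t\exp\Big(-\frac{(t+\frac12t^{1/4})^2}{t+C}\Big)\le Cte^{-t^{1/4}} .$$

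This is summable, so almost surely these events occur only finitely often.

Suppose that $x$ is at distance at least $2\varepsilon$ from every $\lambda_i$, and that $e^{-t}<\varepsilon<1$. By (14),

$$0\le A\big(v_t(\cdot-[x]_t)\big)\le\#\{i:|\lambda_i-x|\le2\}\,\log(1/\varepsilon).\tag{17}$$

Thus, almost surely, every $x\notin\{\lambda_i\}$ is flagged only finitely often. The bound (17) is uniform in $x\ge\lambda_1+2\varepsilon$. So, for all large $t$, no point of $[\lambda_1+2\varepsilon,t]$ is flagged at generation $t$.

**The holes themselves.** Condition on $A$. By (14), $Y_t(\lambda_i)\ge t-C+Z_t(\lambda_i)$. By (15), for fixed $r$ and integer $T\to\infty$, the vector

$$T^{-1/2}\big(Z_T(\lambda_i),Z_{2T}(\lambda_i),\dots,Z_{rT}(\lambda_i)\big)$$

converges in law to the first $r$ positions of a centred Gaussian random walk. The thresholds $T^{-1/2}\big((jT)^{1/4}+C\big)$ tend to zero. The probability that the walk becomes positive within $r$ steps tends to one as $r\to\infty$. Hence

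$$\mathbb P\big(\lambda_i\text{ is flagged at some generation in }[T,T^2]\big)\to1 .$$

In particular, $\lambda_i$ is almost surely flagged infinitely often. We have proved that, almost surely,

$$\{\lambda_1,\lambda_2,\dots\}=\{x:\ x\text{ is flagged at infinitely many generations}\}.\tag{18}$$

**The position of the cusp.** With the convention $\sup\emptyset=-T$, define

$$c_T(\Phi)=\sup\{x\in[-T,T]:\ x\text{ is flagged at some generation in }[T,T^2]\}.\tag{19}$$

The two preceding paragraphs show that $c_T(\Phi)\to\lambda_1$ in probability.

The same formula defines a statistic $c_T(\Phi_n)$ of the particle positions. In that case $Y_t(x)$ is a smoothed, localised and centred version of $\log\prod_i|x-x_i|$. The statistic depends on finitely many events $\{\Phi_n(f)>u\}$, and each limit variable $\Phi(f)$ involved has a density. By the continuous mapping theorem, $c_T(\Phi_n)$ converges in law to $c_T(\Phi)$, jointly with the field.

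## 4 Cusps of higher depth

### 4.1 The scaling limit

Put $K_0=K$ and $K_{j+1}=P_{\mu_j}-K_j$ for $0\le j<m$. By (C2), each $K_j$ is a projection with

$$P_{\mu_j}-P_{\mu_{j+1}}\le K_j\le P_{\mu_j}.$$

Apply (3) to $K_j=P_{\mu_j}-K_{j+1}$, with the test function $f_j=(-1)^{m+j}f$. By (6) and (C3), the error is at most

$$C\,\frac{1+\sqrt{\mu_{j+1}}}{\mu_j-\mu_{j+1}}\le\frac C{\sqrt{\mu_j}-\sqrt{\mu_{j+1}}}\to0 .$$

Adding these $m$ relations gives

$$\log\mathbb E\,e^{\Phi_n(f)}=\sum_{j=0}^{m-1}\Big(\mathcal L_{P_{\mu_j}}(f_j)-\int f_j\varrho_{\mu_j}\Big)+\mathcal L_{K_m}(f)+o(1).$$

By (7) and (8),

$$\mathbb E\,e^{\Phi_n(f)}\to e^{m\sigma^2(f)/2}\,\mathbb E\,e^{A(f)} .\tag{20}$$

The limit field is therefore $\Phi=A+\sqrt m\,G$. For the rest of this section, $m\ge2$.

### 4.2 A set of dimension at most $1-1/m$ contains the Airy points

Define $Y_t$ and $Z_t$ as in Section 3.6. The set

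$$\mathcal T=\{x:\ \liminf_{t\to\infty}Y_t(x)/t\ge1\}$$

is determined by $\Phi$. By (15) and the Borel–Cantelli lemma, $Z_t(\lambda_i)/t\to0$ almost surely. So (14) shows that $\mathcal T$ contains every $\lambda_i$.

Fix $\varepsilon\in(0,1)$. By (17), any other point of $\mathcal T$ satisfies $\sqrt m\,Z_t(x)>(1-\varepsilon)t$ for all large $t$. Let $N_t$ count the cells of generation $t$ that satisfy this inequality and meet a given bounded interval. By (15),

$$\mathbb EN_t\le C\exp\big((1-(1-\varepsilon)^2/m)\,t\big).$$

Thus $\sum_tN_te^{-dt}<\infty$ almost surely for every $d>1-(1-\varepsilon)^2/m$. Covering by these cells and letting $\varepsilon\to0$, we conclude that $\mathcal T$ has Hausdorff dimension at most $1-1/m$.

### 4.3 No smaller set can be singled out

Fix $i$ and write $\lambda=\lambda_i$. We show that, almost surely, the conditional law of $\lambda$ given $\Phi$ vanishes on every Borel set of dimension less than $1-1/m$. This property is preserved under mixtures of measures. It is therefore enough to prove it after conditioning on more information than $\Phi$.

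**Reduction to one unknown point.** We use one fact about the Airy process: given $(\lambda_j)_{j\ne i}$, the point $\lambda$ has a density. This follows from the Brownian Gibbs property of Corwin and Hammond [16, Theorem 3.1]. By their theorem, the $\lambda_j/\sqrt2$ are the values at time $0$ of an ordered family of continuous curves. Given the other curves and its own values outside $(-1,1)$, the $i$th curve on $[-1,1]$ is a Brownian bridge conditioned to avoid its neighbours, an event of positive probability.

Let $B$ be a complex Brownian motion independent of $A$, with $\mathbb E|B(\xi)|^2=\xi$. We may realise the noise as

$$G(f)=\frac1\pi\operatorname{Re}\int_0^\infty\overline{\hat f(\xi)}\,\sqrt\xi\,dB(\xi).$$

Define $U$ by $U(0)=0$ and

$$dU(\xi)=e^{-i\xi\lambda}\,d\xi+\sqrt{m\xi}\,dB(\xi).$$

Fourier inversion gives

$$\Phi(f)=\sum_{j\ne i}f(\lambda_j)+\frac1\pi\operatorname{Re}\int_0^\infty\overline{\hat f}\,dU .$$

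So $\Phi$ is a function of $U$ and the other Airy points.

For every real $x$ we have $\int_0^1|e^{-i\xi x}-1|^2\,d\xi/\xi<\infty$. By the Cameron–Martin theorem, the laws of $U|_{[0,1]}$ for different values of $\lambda$ are equivalent. Hence, given $U|_{[0,1]}$ and the other points, $\lambda$ still has a density $q_0$. Reveal also the integers $\lfloor\lambda\rfloor$ and $\lceil q_0(\lambda)\rceil$, and call all this information $\mathcal F_0$.

We work conditionally on $\mathcal F_0$. Then $\lambda$ has a bounded density $q$, supported in an interval of length one. The increments of $B$ after time $1$ remain Brownian and independent of $\lambda$. Let $\mathcal F_t$ be generated by $\mathcal F_0$ and $U|_{[0,e^t]}$, and let $\pi_t$ be the conditional law of $\lambda$ given $\mathcal F_t$, for $0\le t\le\infty$. It suffices to treat $\pi_\infty$.

**The conditional law.** Put

$$X_t(x)=\operatorname{Re}\int_1^{e^t}e^{i\xi x}\,\frac{dU(\xi)}\xi,\qquad u_t(x)=\int_1^{e^t}\cos(\xi x)\,\frac{d\xi}\xi .$$

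Given $\lambda$, the field $X_t$ is Gaussian, with independent increments in $t$. Its mean is $u_t(x-\lambda)$ and its covariance is $\frac m2u_t(x-x')$. The Cameron–Martin and Bayes formulas give

$$\pi_t(dx)=\frac{\ell_t(x)q(x)\,dx}{\Xi_t},\qquad \ell_t(x)=\exp\Big(\frac{2X_t(x)-t}m\Big),\qquad \Xi_t=\int\ell_tq .\tag{21}$$

Here $\Xi_t>0$ is the density of the law of the observations on $[1,e^t]$ with respect to their law without drift. Hence $1/\Xi_t$ is a nonnegative martingale, and it is almost surely bounded along the integers.

**A first-moment bound.** Fix $\varepsilon>0$. The process $X_s(\lambda)-s$ is a multiple of a Brownian motion. So the events

$$\mathcal E_r=\{X_s(\lambda)\le(1+\varepsilon)s+r\ \text{ for all }s\ge0\}$$

increase to an event of probability one as $r\to\infty$.

For $0<|x-\lambda|\le1$, put $\tau=\min\big(t,\log(1/|x-\lambda|)\big)$ and write

$$\ell_t(x)=\ell_\tau(\lambda)\cdot\frac{\ell_\tau(x)}{\ell_\tau(\lambda)}\cdot\frac{\ell_t(x)}{\ell_\tau(x)} .$$

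On $\mathcal E_r$, the first factor is at most $e^{2r/m}|x-\lambda|^{-(1+2\varepsilon)/m}$. Given $\lambda$, the other two factors are independent. The second is a likelihood ratio and has mean one. The third has mean

$$\exp\Big(\frac2m(u_t-u_\tau)(x-\lambda)\Big)=\exp\Big(\frac2m\int_1^{e^{t-\tau}}\frac{\cos\zeta}\zeta\,d\zeta\Big)\le C .$$

Therefore

$$\mathbb E\big[\mathbf 1_{\mathcal E_r}\ell_t(x)\,\big|\,\lambda\big]\le C_r\,|x-\lambda|^{-(1+2\varepsilon)/m}.$$

Since $q$ is bounded and supported in a unit interval, for $0<d<1-(1+2\varepsilon)/m$ we obtain

$$\sup_t\ \mathbb E\Big[\mathbf 1_{\mathcal E_r}\int|x-\lambda|^{-d}\,\ell_t(x)q(x)\,dx\Big]<\infty .$$

**Conclusion.** Fatou's lemma and the boundedness of $1/\Xi_t$ show that, almost surely,

$$\liminf_{t\to\infty}\int|x-\lambda|^{-d}\,\pi_t(dx)<\infty$$

along the integers. By martingale convergence, $\pi_t\to\pi_\infty$ weakly almost surely. The integrand is nonnegative and lower semicontinuous, so $\int|x-\lambda|^{-d}\pi_\infty(dx)<\infty$ almost surely.

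Given $\mathcal F_\infty$, the point $\lambda$ has law $\pi_\infty$. Hence, almost surely, the potential $x'\mapsto\int|x-x'|^{-d}\pi_\infty(dx)$ is finite $\pi_\infty$-almost everywhere. Any Borel set of positive $\pi_\infty$-measure then has a subset of positive measure on which this potential is bounded. The restriction of $\pi_\infty$ to that subset has finite $d$-energy, so by Frostman's criterion the set has dimension at least $d$. Letting $\varepsilon\downarrow0$ and $d\uparrow1-1/m$ along sequences completes the proof.

## 5 Summary and remarks

Sections 3 and 4 prove the following statement.

**Theorem.** *Consider free fermion states with a cusp of depth $m\ge1$, in the sense of* (C1)–(C3), *and let $\Phi_n$ be the field* (2).

1. *On smooth compactly supported test functions, $\Phi_n$ converges to $\Phi=A+\sqrt m\,G$, in finite-dimensional distributions and in Laplace transforms. Here $A$ is the Airy point process and $G$ is an independent Gaussian noise of variance $\sigma^2$.*

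2. *If $m=1$, then $\Phi$ almost surely determines all the Airy points, by* (18). *As $n\to\infty$ and then $T\to\infty$, the statistic $c_T(\Phi_n)$ defined by* (19) *converges in law, jointly with the field, to the top Airy point $\lambda_1$. Its limit law is the GUE Tracy–Widom distribution.*

3. *If $m\ge2$, then for each $i$, almost surely, the conditional law of $\lambda_i$ given $\Phi$ is carried by a set of Hausdorff dimension $1-1/m$ and vanishes on every Borel set of smaller dimension. In particular it has no atoms, and any measurable function of $\Phi$ equals $\lambda_i$ with probability zero.*

For the block with density (1), part 2 places the right-hand cusp at $2a\sqrt M+(a^2M)^{-1/6}\lambda_1$. Part 1 also gives convergence of moments. Thus the cumulants of $\sum_if(x_i)$ of order three and higher converge to those of $(-1)^mA(f)$, although the number of particles in the window diverges.

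### 5.1 The role of $\alpha$

At a cusp of depth $m$, the $2m$ Fermi momenta $\pm\sqrt{\mu_0},\dots,\pm\sqrt{\mu_{m-1}}$ bound $m$ intervals of occupied momenta. In [1], $m$ such intervals, of equal length and far apart, produce the $\alpha$-determinantal process with $\alpha=-1/m$. By (9), the large-scale fluctuations of that process are $\sqrt m\,G$, which is the noise in the Theorem. In this notation the dimension in part 3 is $1+\alpha$.

The weight $\ell_t$ in (21) is the standard approximation to a multiplicative chaos with parameter $\gamma^2=2/m=2|\alpha|$. The critical value on the line is $\gamma^2=2$. The determinantal case $\alpha=-1$ lies exactly at this value, which is why the test (16) has to go beyond leading order.

### 5.2 Thin blocks and finitely many holes

For the oscillator block $[k\,..\,k+N)$ with $k\to\infty$, the condition $N/k^{1/3}\to\infty$ cannot be dropped. If $N/k^{1/3}\to\tau\in(0,\infty)$, the argument of Section 3.3 shows that the rescaled particles converge to the determinantal process with kernel

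$$\int_{-\tau}^0\operatorname{Ai}(x+s)\operatorname{Ai}(x'+s)\,ds .$$

The cusp has then merged with the edge, and no Gaussian noise appears.

At the other extreme, fix $k\ge1$ and let $N\to\infty$ without rescaling. Take $V_n(x)=x^2/4-k$. Then (3) and (8) still apply, and the inner sea is exactly the $k\times k$ GUE. The proof of (18) used only that the hidden process is locally finite and independent of $G$. So the limit field is $G$ plus an independent $k\times k$ GUE spectrum, and (18) recovers all $k$ eigenvalues.

For one hole on the circle, a related fact follows from [12]. The likelihood ratio of a one-hole state to the ground state is the squared modulus of a coefficient of the characteristic polynomial of a Haar unitary matrix. Theorem 1.2 of [12] shows that the middle coefficient tends to zero in probability. This says that one sample reveals the presence of the hole, whereas (18) gives positions.

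### 5.3 Finer observables

Part 3 of the Theorem concerns the limit field, that is, the information in smooth linear statistics on the Airy scale. A finite sample also carries information on the scale of the interparticle distance. We do not know whether this can be used to assign a natural position to a cusp of depth two or more.
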